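# Exact classification of heterogeneous cryo-EM images from common lines alone

Claude

*Autonomous unpublished manuscript*

## Abstract

A cryo-electron microscopy sample often contains several conformations of a molecule, and its images must be sorted by conformation. Aizenbud and Shkolnisky analyzed a max-cut algorithm for this task. For two classes of equal size, given rotations and common lines accurate to within $\varepsilon$, they proved that its precision is at least $0.87-3.555\varepsilon$.

We show that in their noise model the classes can be recovered exactly, in polynomial time, with no estimate of the rotations. This holds for every $\varepsilon<\pi/6$, any number $K$ of classes, and any class sizes above a constant multiple of $K$. The constant $\pi/6$ is optimal for all algorithms, in the worst case over the rotations. When the angular errors are independent of the falsely detected lines, the sharp threshold is $\pi/4$, even if only a small fixed fraction of the common lines is detected.

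## 1 Introduction

Single particle cryo-electron microscopy (cryo-EM) determines the structure of a molecule from noisy projection images taken at unknown orientations. The Fourier transforms of two projections of one structure agree along a line through the origin. These common lines underlie several ab initio methods [19, 21]. If the sample contains several structures, one must also decide which structure produced each image. This is the heterogeneity problem.

It has been approached through likelihood maximization [16], covariance estimation [12], semidefinite programming [13] and graph partitioning [17, 1]. More recently, Muller, Duncan, Verbeke and Kileel [15] clustered images using algebraic constraints on common lines, and evaluated the clustering numerically. Exact recovery theorems are known for the related problem of joint community detection and synchronization [8, 6]. In that model a measurement within a class is an exact relative rotation. A common line carries only two of the three parameters of a relative rotation, and here it also carries an adversarial error.

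The work closest to ours is that of Aizenbud and Shkolnisky [1]. Their algorithm takes detected common lines $\tilde c_{ij}$ and estimated rotations $\tilde R_i$. It applies the Goemans–Williamson algorithm [10] to the weights $W_{ij}=\|\tilde R_i\tilde c_{ij}-\tilde R_j\tilde c_{ji}\|$. Their analysis uses three assumptions.

- **(A1)** The estimated rotations satisfy $\|\tilde R_i-R_i\|\le\varepsilon$.
- **(A2)** Within a class, every common line is detected with angular error at most $\varepsilon$.
- **(A3)** Between classes, the detected lines are uniform, and independent of each other and of the rotations.

For two classes of equal size, their main theorem [1, Theorem 8] states that, with high probability, a fraction at least $0.87-3.555\varepsilon$ of each returned class is correct. We know of no later improvement.

Our main result, Theorem 7, strengthens this in five respects. First, every image is classified correctly. Second, (A1) is dropped, so no initialization is needed. Third, the number of classes and their sizes are unknown, and each class need only contain a constant multiple of $K$ images. Fourth, the result holds for all $\varepsilon<\pi/6\approx0.524$, whereas the bound of [1] exceeds $1/2$ only for $\varepsilon<0.105$. Theorem 11 shows that $\pi/6$ cannot be increased. Last, (A2) may fail for a random majority of the pairs, provided the remaining errors are independent of the false lines. In that setting the sharp threshold is $\pi/4$.

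Several ingredients are borrowed. The Gram matrix relaxation and the uniform outlier model come from Singer and Shkolnisky [19]. Our program is normalized like the Lovász theta function, as used for planted cliques in [9], and its analysis is in the spirit of [11]. Refining an approximate solution [2] and removing large classes first [3] are standard in community detection. Consistency of triples and quadruples of images was studied in [18, 7]. What is new is a four-image inequality that tolerates the largest possible errors, its combination with these tools, and the matching lower bound.

Section 2 defines the model, and Section 3 gives the geometric background. The algorithms are described in Section 4 and analyzed in Section 5. Section 6 proves that the thresholds are sharp, and Section 7 discusses limitations.

## 2 Problem formulation

The images $1,\dots,N$ are partitioned into classes $G_1,\dots,G_K$, and we write $i\sim j$ if $i$ and $j$ belong to the same class. Image $i$ has an unknown rotation $R_i\in SO(3)$, whose first two columns span a plane $\Pi_i$. The rotations are fixed and arbitrary, except that the planes within a class are distinct, so that common lines are defined.

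We identify $\mathbb R^2$ with $\mathbb R^2\times\{0\}$, put $e(t)=(\cos t,\sin t)$, and let $d(u,v)$ be the angle between $u$ and $v$. Matrix norms are operator norms. For distinct $i\sim j$, the *common line* is the pair of unit vectors $c_{ij},c_{ji}\in\mathbb R^2$ with
$$R_ic_{ij}=R_jc_{ji}.\tag{1}$$
It is unique up to changing both signs, and this joint sign cannot be observed. Accordingly, let $B_\rho(u,v)$ be the set of pairs $(u',v')$ of unit vectors in $\mathbb R^2$ such that $d(u',su)\le\rho$ and $d(v',sv)\le\rho$ for some $s\in\{\pm1\}$. For $\rho<\pi/2$, its uniform probability is $|B_\rho(u,v)|=2\rho^2/\pi^2$.

For an ordered pair $q=(i,j)$ we write $c_q=(c_{ij},c_{ji})$, and likewise for other families of lines.

**Definition 1.** Let $\varepsilon\ge0$ and $0<p\le1$. For each unordered pair of images, draw a uniform pair $x_q$ of unit vectors. For each pair within a class, also draw a Bernoulli($p$) variable $\xi_q$. All these variables are independent. Put $\xi_q=0$ between classes. Each pair within a class has a perturbed line $\bar c_q\in B_\varepsilon(c_q)$. The *detected lines* are
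$$\tilde c_q=\begin{cases}\bar c_q,&\xi_q=1,\\ x_q,&\xi_q=0.\end{cases}$$
The errors are *arbitrary* if the family $\bar c$ may depend in any way on $(x,\xi)$. They are *oblivious* if $\bar c$ is independent of $(x,\xi)$.

The goal is to recover the partition from $\tilde c$, $\varepsilon$ and $p$. We consider two cases.

- **Case (a):** the errors are arbitrary and $p=1$. This contains every data set satisfying (A2) and (A3).
- **Case (b):** the errors are oblivious and $0<p\le1$.

## 3 Comparing four images: a half-plane constraint

The next lemma restricts the common lines of four images in one class. It does not require the viewing directions to be well spread.

**Lemma 2.** *Let $i,j_1,j_2,j_3$ be distinct images in one class, with any choice of signs in (1). Suppose that*
$$\langle c_{j_ai},\,c_{j_aj_b}+c_{j_aj_c}\rangle>0\qquad\text{whenever }\{a,b,c\}=\{1,2,3\}.$$
*Then $0\notin\operatorname{conv}\{c_{ij_1},c_{ij_2},c_{ij_3}\}$.*

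The proof is in Appendix A. To apply the lemma to perturbed lines, we use the stability of bisectors.

**Lemma 3.** *Let $u,v,u',v'\in\mathbb R^2$ be unit vectors with $d(u,u')\le\sigma$, $d(v,v')\le\sigma$ and $d(u,v)+2\sigma<\pi$. Then $u'+v'\ne0$ and $d(u'+v',u+v)\le\sigma$.*

*Proof.* Choose coordinates with $u=e(h)$ and $v=e(-h)$, where $h=d(u,v)/2$. Write $u'=e(h+\alpha)$ and $v'=e(-h+\beta)$ with $|\alpha|,|\beta|\le\sigma$. Then
$$u'+v'=2\cos\Big(h+\frac{\alpha-\beta}2\Big)\,e\Big(\frac{\alpha+\beta}2\Big),$$
and the cosine is positive because $h+\sigma<\pi/2$. ∎

We also use Bárány's colorful Carathéodory theorem [5]. If each of three finite subsets of $\mathbb R^2$ has $0$ in its convex hull, then one point can be chosen from each so that the three chosen points have $0$ in their convex hull.

## 4 Algorithm description

A semidefinite program first finds one large class approximately. A counting test then decides exactly which images belong to that class. The class is removed and the process is repeated.

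Let $\varepsilon<\pi/4$ and $\kappa=p\cos2\varepsilon$. For a nonempty set $A$ of images and $\tau\ge4$, consider the following program. Its variables are $y\in\mathbb R^A$ and symmetric matrices $X,Y,Z$ indexed by $A$, where $X$ has $2\times2$ blocks.
$$\begin{aligned}
\text{maximize}\quad&\textstyle\sum_{i,j\in A}Z_{ij}\\
\text{subject to}\quad&\textstyle\sum_iy_i=1,\qquad Z_{ii}=y_i,\qquad 0\le Z_{ij}\le y_i,\\
&X\succeq0,\qquad X_{ii}=y_iI_2,\qquad -\tau\operatorname{diag}(y)\preceq Y\preceq\tau\operatorname{diag}(y),\\
&\kappa Z_{ij}\le\tilde c_{ij}^{\,T}X_{ij}\tilde c_{ji}+Y_{ij}\qquad(i\ne j).
\end{aligned}\tag{2}$$
Here $y$ and $Z$ encode a class, $X$ encodes its rotations, and $Y$ absorbs the outliers. We compute a feasible point whose objective is within $1$ of the optimum, and denote this objective by $\vartheta(A)$.

**Algorithm 1: Approximating a large class.**

*Input:* a nonempty set $V$ of images, their detected lines, and $\tau$.

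1. Solve (2) on $V$, obtaining $y$ and $Z$.
2. For each $i$ with $y_i>0$, set $A_i=\{j\in V:Z_{ij}\ge y_i/2\}$.
3. Return a set $A_i$ that maximizes $2\vartheta(A_i)-|A_i|$.

We next define the test. Put $\varepsilon'=\varepsilon$ in case (a) and $\varepsilon'=0$ in case (b), and let
$$\eta=\tfrac13\big(\tfrac\pi2-2\varepsilon-\varepsilon'\big),\qquad\rho=\varepsilon'+\eta.\tag{3}$$
We require $\eta>0$. This means $\varepsilon<\pi/6$ in case (a) and $\varepsilon<\pi/4$ in case (b). Fix a finite $\eta$-net of the unit circle for the distance $d$. Let $\mathcal P$ be the set of pairs $(u,v)$ of net points with
$$d(u,v)\le2(\varepsilon-\varepsilon')+3\eta.$$

A *frame* for $i$ in $A$ is a list of twelve distinct images $j_{a,t}\in A\setminus\{i\}$, where $a\in\{1,2,3\}$ and $t\in\{1,2,3,4\}$. Given a frame and $(u,v)\in\mathcal P$, put $w_1=u$, $w_2=(u+v)/\|u+v\|$ and $w_3=v$. We assign *targets* to $48+12=60$ pairs:
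$$B_q=\begin{cases}B_\rho(u,v),&q=(j_{a,s},j_{b,t}),\ a<b,\\ B_\eta\big(e(t\pi/2),w_a\big),&q=(i,j_{a,t}).\end{cases}$$
The score of $i$ against $A$ is
$$T_i(A)=\sum_{(u,v)\in\mathcal P}\ \sum_{\text{frames}}\ \prod_q\frac{\mathbf 1[\tilde c_q\in B_q]-(1-p)|B_q|}{p}.\tag{4}$$
For $p=1$, it counts the configurations in which all targets are hit. For $p<1$, the subtraction cancels the mean contribution of the outliers.

To set the decision threshold, partition $SO(3)$ into finitely many cells of diameter at most $2\sin(\eta/2)$. By Ramsey's theorem, there is $r_0$ such that every coloring of the pairs of an $r_0$-set with $|\mathcal P|$ colors has a monochromatic 12-set. Let $r$ be $r_0$ times the number of cells, and put
$$\gamma=\frac14\Big(\frac{2\eta^2}{\pi^2r}\Big)^{12}.$$

**Algorithm 2: Exact classification from common lines.**

*Input:* the detected lines, $\varepsilon$, $p$, and the case, (a) or (b).

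1. Set $V=\{1,\dots,N\}$.
2. Let $A$ be the output of Algorithm 1 on $V$, with $\tau=20\sqrt{|V|}$.
3. Output the class $H=\{i\in V:T_i(A)\le2\gamma|A|^{12}\}$, and remove it from $V$.
4. Stop if $H$ or $V$ is empty. Otherwise return to step 2.

There are at most $N$ rounds. Each solves at most $N+1$ programs and uses $O(N^{13})$ further operations, for fixed $\varepsilon$. The feasible set of (2) is bounded. Within its affine hull it contains a ball of inverse polynomial radius around
$$y_i=\frac1{|A|},\qquad X=\frac I{|A|},\qquad Y=\frac{\tau\mathbf 1\mathbf 1^T}{2|A|^2},\qquad Z_{ij}=\frac1{4|A|^2}\quad(i\neq j).$$
The ellipsoid method therefore reaches the required accuracy in polynomial time.

## 5 Exact recovery and error bounds

We first record that the loss of precision in [1] is not inherent in the max-cut algorithm. The proof adapts the standard Laplacian argument for block models [2, 4].

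**Proposition 4.** *Assume (A1)–(A3), with two classes of sizes $N_1\ge N_2$. Put $\alpha=4/\pi-2\varepsilon$ and $\Lambda=20\sqrt N+2\sqrt{N\log N}$. If $\alpha N_2-4\varepsilon N_1>\Lambda$, then the max-cut algorithm of [1] returns the true partition with probability at least $1-4/N$. For equal classes and large $N$, this covers every fixed $\varepsilon<2/(3\pi)$.*

*Proof.* The triangle inequality gives $W_{ij}\le4\varepsilon$ within a class. Between classes it gives $W_{ij}\ge W'_{ij}-2\varepsilon$, where $W'_{ij}=\|R_ix_{ij}-R_jx_{ji}\|$.

Given $x_{ij}$, the variable $W'_{ij}$ has the law of $\sqrt{2-2b\cos\theta}$, with $\theta$ uniform and $|b|\le1$. Its mean is even and concave in $b$, so it is at least its value $4/\pi$ at $b=1$. Put $\zeta_{ij}=W'_{ij}-\mathbb EW'_{ij}$ between classes and $\zeta_{ij}=0$ otherwise. Apply Lemma 12 of Appendix B to $\zeta$, and Hoeffding's inequality to its row sums. With probability at least $1-4/N$, we get $\|\operatorname{diag}(\zeta\mathbf 1)-\zeta\|\le\Lambda$.

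The Goemans–Williamson relaxation minimizes $\sum_{i,j}W_{ij}\langle v_i,v_j\rangle$ over unit vectors. Put $z_i=v_i$ on $G_1$ and $z_i=-v_i$ on $G_2$. The objective exceeds that of the true cut by
$$\Gamma=\sum_{i<j,\ i\not\sim j}W_{ij}\|z_i-z_j\|^2-\sum_{i<j,\ i\sim j}W_{ij}\|z_i-z_j\|^2.$$
Let $m_k$ be the mean of the $z_i$ on $G_k$, let $s_k=\sum_{i\in G_k}\|z_i-m_k\|^2$, and let $h=\|m_1-m_2\|^2$. The sum of squared distances of the $z_i$ from their overall mean is $S=s_1+s_2+N_1N_2h/N$. Hence
$$\Gamma\ge\alpha(N_2s_1+N_1s_2+N_1N_2h)-4\varepsilon(N_1s_1+N_2s_2)-\Lambda S\ge(\alpha N_2-4\varepsilon N_1-\Lambda)S.$$
At a minimizer all $z_i$ are therefore equal, and hyperplane rounding returns the true cut. ∎

From now on (A1) is not assumed. Define a block matrix $E$ by $E_{ij}=x_{ij}x_{ji}^T$ for $i\not\sim j$ and $E_{ij}=0$ otherwise. Define a scalar matrix $Y^*$ by
$$Y^*_{ij}=(p-\xi_{ij})\cos2\varepsilon-(1-\xi_{ij})\langle R_ix_{ij},R_jx_{ji}\rangle$$
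for distinct $i\sim j$, and $Y^*_{ij}=0$ otherwise. Neither matrix involves $\bar c$. By Lemma 12, for each fixed set $V$ their principal submatrices satisfy
$$\|E_V\|,\ \|Y^*_V\|\le20\sqrt{|V|}\tag{5}$$
with probability at least $1-4e^{-|V|}$. Since $\langle R_i\bar c_{ij},R_j\bar c_{ji}\rangle\ge\cos2\varepsilon$, we also have
$$\langle R_i\tilde c_{ij},R_j\tilde c_{ji}\rangle+Y^*_{ij}\ge\kappa\qquad(i\sim j,\ i\ne j).\tag{6}$$
Write $\mu(A)=\max_k|A\cap G_k|$.

**Lemma 5.** *If $\|E_V\|,\|Y_V^*\|\le\tau$, then the output $A$ of Algorithm 1 satisfies, for some class $G$,*
$$\big(\mu(V)-|G\cap V|\big)+|A\triangle(G\cap V)|\le25\tau/\kappa.\tag{7}$$

*Proof.* Put $\Delta=4\tau/\kappa$. For any nonempty $A\subseteq V$, every feasible point of (2) satisfies
$$\kappa\sum_{i\not\sim j}Z_{ij}\le\operatorname{tr}(E_AX)+\mathbf 1^TY\mathbf 1-\sum_k\mathbf 1_{A\cap G_k}^TY\mathbf 1_{A\cap G_k}\le2\tau+\tau+\tau.\tag{8}$$
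Here we used $\operatorname{tr}X=2$ and $\sum_iy_i=1$. Moreover, $Z_{ij}\le y_i$ gives $\sum_{i\sim j}Z_{ij}\le\mu(A)$.

Conversely, let $H=A\cap G_k$ have size $\mu(A)$, and let $Q_i$ consist of the first two columns of $R_i$. For $i,j\in H$ set
$$y_i=Z_{ij}=1/|H|,\qquad X_{ij}=Q_i^TQ_j/|H|,\qquad Y_{ij}=Y^*_{ij}/|H|,$$
and set all other entries to zero. By (6), this point is feasible, and its objective is $|H|$. Thus
$$\mu(A)-1\le\vartheta(A)\le\mu(A)+\Delta.\tag{9}$$

The minimum over $G$ of the left side of (7) equals $L(A)=\mu(V)+|A|-2\mu(A)$. Consider the solution from step 1. Let $n_i$ be the number of images of $V$ in the class of $i$, and put
$$\ell_i=y_i(\mu(V)-n_i)+\sum_{j\sim i}(y_i-Z_{ij})+\sum_{j\not\sim i}Z_{ij},$$
where $j$ ranges over $V$. All terms are nonnegative. Each image on which $A_i$ disagrees with the class of $i$ contributes at least $y_i/2$. So $\ell_i\ge y_iL(A_i)/2$ whenever $y_i>0$. By (8) and (9),
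$$\sum_i\ell_i=\mu(V)-\vartheta(V)+2\sum_{i\not\sim j}Z_{ij}\le1+2\Delta.$$
Hence some candidate has $L(A_i)\le4\Delta+2$.

Step 3 minimizes $\mu(V)+|A_i|-2\vartheta(A_i)$, which lies in $[L(A_i)-2\Delta,\,L(A_i)+2]$ by (9). The output therefore has $L(A)\le6\Delta+4\le25\tau/\kappa$. ∎

This already gives an explicit error bound, in which $p$ may tend to zero.

**Theorem 6.** *Let $\varepsilon<\pi/4$ and $0<p\le1$, with arbitrary errors. Run Algorithm 1 with $\tau=20\sqrt N$ for $K$ rounds, or until no images remain, removing its output each time. With probability at least $1-4e^{-N}$, after relabeling, the number of images that are misclassified or unassigned is at most*
$$\frac{1500\,K\sqrt N}{p\cos2\varepsilon}.$$

*Proof.* Assume (5) for the set of all images. Lemma 5 then applies in every round, with right side $D=500\sqrt N/\kappa$. Take the longest initial sequence of rounds whose classes in (7) are distinct. These rounds misclassify at most $KD$ images and leave at most $D$ images of each class they select.

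After these rounds, every class has at most $2D$ images left. This is clear if all classes have been selected or no images remain. Otherwise the next round selects a class with at most $D$ images left, and (7) gives $\mu(V)\le2D$. The total is at most $3KD$. ∎

We now state the main result.

**Theorem 7.** *Suppose that either*

- *(a) the errors are arbitrary, $p=1$ and $\varepsilon<\pi/6$; or*
- *(b) the errors are oblivious, $0<p\le1$ and $\varepsilon<\pi/4$.*

*There are constants $C,c>0$, depending only on $\varepsilon$ and $p$, with the following property. For any $K$, any rotations, and any class sizes with $n_{\min}=\min_k|G_k|\ge CK$, Algorithm 2 outputs exactly the classes $G_1,\dots,G_K$ with probability at least $1-e^{-cn_{\min}}$.*

No relation between the largest and smallest class is required. For equal classes, $K$ may be of order $\sqrt N$. Under the hypotheses of the main theorem of [1], with $\varepsilon<\pi/6$, case (a) gives precision $1$ with probability at least $1-e^{-cN/2}$.

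The proof has four steps.

1. An image never hits all the targets of a frame from its own class (Lemma 8).
2. Every large class has many frames that hit their 48 internal targets (Lemma 9).
3. Consequently, $T_i(G)$ separates the members of a class $G$ from other images (Lemma 10).
4. The separation persists when $G$ is replaced by the output of Algorithm 1.

**Lemma 8.** *Let $i$ and a frame for $i$ lie in one class, and let $(u,v)\in\mathcal P$. Then $\bar c_q\notin B_q$ for at least one of the 60 pairs $q$.*

*Proof.* Suppose not, and put $\sigma=\rho+\varepsilon$. We can then choose the sign of each true common line so that
$$d(c_{j_{a,s}j_{b,t}},u)\le\sigma,\qquad d(c_{j_{b,t}j_{a,s}},v)\le\sigma\qquad(a<b),$$
$$d(c_{ij_{a,t}},e(t\pi/2))\le\varepsilon+\eta,\qquad d(c_{j_{a,t}i},w_a)\le\varepsilon+\eta.$$
By (3),
$$\varepsilon+\eta<\frac\pi4,\qquad d(u,v)+2\sigma\le4\varepsilon+5\eta<\pi,\qquad\sigma+\varepsilon+\eta=\frac\pi2-\eta.\tag{10}$$

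Fix $a$. Every direction is within $\pi/4$ of some $e(t\pi/2)$, and hence makes an acute angle with some $c_{ij_{a,t}}$. These four vectors therefore lie in no open half-plane through the origin, so their convex hull contains $0$. By the colorful Carathéodory theorem, there are $j_a\in\{j_{a,1},\dots,j_{a,4}\}$ with
$$0\in\operatorname{conv}\{c_{ij_1},c_{ij_2},c_{ij_3}\}.$$

For $a=1,2,3$, the vectors $c_{j_aj_b},c_{j_aj_c}$ (with $b<c$) are within $\sigma$ of $(u,u)$, $(v,u)$ and $(v,v)$, respectively. By Lemma 3 and (10), their sum is nonzero and within angle $\sigma$ of $w_a$. Its angle with $c_{j_ai}$ is thus at most $\pi/2-\eta$. This contradicts Lemma 2. ∎

In case (b), we condition on $\bar c$ for the rest of this section. Define reference lines by $\hat c_q=c_q$ in case (a) and $\hat c_q=\bar c_q$ in case (b). In both cases they are nonrandom, and
$$\hat c_q\in B_{\varepsilon-\varepsilon'}(c_q),\qquad\bar c_q\in B_{\varepsilon'}(\hat c_q).\tag{11}$$

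**Lemma 9.** *A class of size $n\ge r$ has a nonrandom family $\mathcal F$ of at least $(n/r)^{12}$ subsets of size twelve with the following property. Each subset, listed in increasing order as $j_{1,1},j_{1,2},\dots,j_{3,4}$, has a nonrandom $(u,v)\in\mathcal P$ for which $\bar c_q\in B_q$ on all 48 internal pairs.*

*Proof.* Among any $r$ images of the class, $r_0$ have rotations in one cell. For two of them, $j<k$, equation (1) gives
$$\|c_{jk}-c_{kj}\|=\|(R_k-R_j)c_{kj}\|\le2\sin(\eta/2).$$
So $d(c_{jk},c_{kj})\le\eta$, and (11) gives $d(\hat c_{jk},\hat c_{kj})\le2(\varepsilon-\varepsilon')+\eta$.

Color the pair $j<k$ by the net points nearest to $\hat c_{jk}$ and $\hat c_{kj}$. This color belongs to $\mathcal P$. There is a monochromatic 12-set, say of color $(u,v)$. On its increasing pairs we have $\hat c_q\in B_\eta(u,v)$, and hence $\bar c_q\in B_\rho(u,v)$ by (11).

Every $r$-subset of the class thus contains a suitable 12-set. By double counting, there are at least $\binom n{12}/\binom r{12}\ge(n/r)^{12}$ of them. ∎

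**Lemma 10.** *There is $c_0=c_0(\varepsilon,p)>0$ such that, for every class $G$ of size $n\ge r$ and every image $i$, the following holds with probability at least $1-2e^{-c_0n}$:*
$$T_i(G)\le\gamma n^{12}\ \text{ if }i\in G,\qquad T_i(G)\ge3\gamma n^{12}\ \text{ if }i\notin G.\tag{12}$$

*Proof.* *Case (a).* If $i\in G$, then $T_i(G)=0$ by Lemma 8.

If $i\notin G$, let $T'$ count the members of $\mathcal F$ for which the twelve lines $x_{(i,j_{a,t})}$ hit their targets. By Lemma 9, $T_i(G)\ge T'$ however the errors are chosen. The variable $T'$ depends only on the $n$ independent lines between $i$ and $G$, and
$$\mathbb ET'\ge(n/r)^{12}(2\eta^2/\pi^2)^{12}=4\gamma n^{12}.$$
Changing one line changes $T'$ by at most $n^{11}$. McDiarmid's inequality (Appendix B) gives $\mathbb P(T'<3\gamma n^{12})\le2e^{-2\gamma^2n}$.

*Case (b).* The detected lines are now independent. The factor of $q$ in (4) has mean $\mathbf 1[\bar c_q\in B_q]$ if $q$ lies within a class, and mean $|B_q|$ otherwise. Each product involves 60 distinct pairs. Therefore $\mathbb ET_i(G)=0$ for $i\in G$ by Lemma 8, and $\mathbb ET_i(G)\ge4\gamma n^{12}$ for $i\notin G$ by Lemma 9.

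Each product has absolute value at most $p^{-60}$. So each of the at most $n$ relevant lines involving $i$ changes $T_i(G)$ by $O(n^{11})$. Each of the at most $n^2$ other relevant lines changes it by $O(n^{10})$. The squares of these bounds sum to $O(n^{23})$, with constants depending only on $\varepsilon$ and $p$. McDiarmid's inequality with deviation $\gamma n^{12}$ proves the claim. ∎

*Proof of Theorem 7.* Choose $\delta\in(0,1)$ so small that
$$12\cdot2^{11}|\mathcal P|\,p^{-60}\delta\le\gamma/2,\qquad(1-\delta)^{12}\ge0.9,\qquad(1+\delta)^{12}\le1.1.$$
Take $C\ge\max\{r,(1000/(\kappa\delta))^2\}$. Consider the event that

- (5) holds for every nonempty union $V$ of classes, and
- (12) holds for every class $G$ and every image whose own class has size at most $2|G|$.

Its complement has probability at most
$$4\cdot2^Ke^{-n_{\min}}+\sum_{k=1}^K4K|G_k|e^{-c_0|G_k|}.$$
Since $n_{\min}\ge CK$, this is at most $e^{-cn_{\min}}$ for $c=\min\{1,c_0\}/2$ once $C$ is large enough.

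On this event, suppose that a round starts with $V$ a nonempty union of classes. We show that it outputs one of them, which proves the theorem by induction. Since $|V|\le K\mu(V)$ and $\mu(V)\ge CK$, the right side of (7) is
$$\frac{500\sqrt{|V|}}\kappa\le\frac{500\,\mu(V)}{\kappa\sqrt C}\le\frac{\delta\mu(V)}2.$$
Lemma 5 therefore gives a class $G\subseteq V$ of size $n\ge\mu(V)/2$ with $|A\triangle G|\le\delta n$. In particular, (12) applies to every $i\in V$.

At most $12\delta n(2n)^{11}$ frames in $A\cup G$ use an image of $A\triangle G$. Hence, deterministically,
$$|T_i(A)-T_i(G)|\le\gamma n^{12}/2.$$
It follows that $T_i(A)\le1.5\gamma n^{12}$ for $i\in G$, and $T_i(A)\ge2.5\gamma n^{12}$ for $i\in V\setminus G$. The threshold $2\gamma|A|^{12}$ lies between $1.8\gamma n^{12}$ and $2.2\gamma n^{12}$. Thus $H=G$. ∎

## 6 Sharpness of the thresholds

Neither threshold in Theorem 7 can be increased, even for two equal classes and unlimited computation.

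**Theorem 11.** *Let $M\ge2$. Suppose that $\varepsilon\ge\pi/6$ in case (a), or that $\varepsilon\ge\pi/4$ in case (b). For every estimator based on the detected lines, possibly randomized, there is an instance with two classes of size $M$ on which it returns the true partition with probability at most $1/2$.*

*Proof.* Take disjoint sets $F_1,F_2$ of $M-1$ images each, and two further images called $+$ and $-$. We construct a single distribution of data that is explained by both partitions
$$\{F_1\cup\{+\},\,F_2\cup\{-\}\}\qquad\text{and}\qquad\{F_1\cup\{-\},\,F_2\cup\{+\}\}.\tag{13}$$

Independently for each $j\in F_1\cup F_2$, draw independent uniform angles $s_j,\varphi_j^+,\varphi_j^-$. Independently of these, draw $U_j^+,U_j^-$ uniform on $[-\pi/2,\pi/2]$, as follows. In case (a), let $U_j^-=-U_j^+$ and put $\lambda=1/3$. In case (b), let them be independent and put $\lambda=1/2$. Set
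$$t_j^\pm=s_j+\lambda U_j^\pm,\qquad\psi_j^\pm=s_j+2\lambda U_j^\pm.$$

Give a pair $(j,k)$ inside $F_1$ or inside $F_2$ the line $(e(s_j+\pi/2),e(s_k+\pi/2))$. Give the pair $(\pm,j)$ the line $(e(\varphi_j^\pm),e(\psi_j^\pm))$. Give all remaining pairs independent uniform lines. Multiply each line by an independent random sign. Finally, replace each line independently, with probability $1-p$, by a fresh uniform one.

Fix either partition in (13), and give $+$ and $-$ the identity rotation. If $j$ is in the class of $\sigma\in\{+,-\}$, define $R_j\in SO(3)$ by
$$R_je(t_j^\sigma)=e(\varphi_j^\sigma),\qquad R_je(t_j^\sigma+\pi/2)=(0,0,1).$$
Almost surely the planes within each class are distinct. The true common lines in the class of $\sigma$ are
$$c_{(\sigma,j)}=\big(e(\varphi_j^\sigma),e(t_j^\sigma)\big),\qquad c_{(j,k)}=\big(e(t_j^\sigma+\pi/2),e(t_k^\sigma+\pi/2)\big).$$
Before the final replacement, every error within a class is therefore at most $\lambda\pi/2\le\varepsilon$.

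It remains to check the pairs $(-\sigma,j)$, which join different classes.

- In case (a), condition on all $t_j^\sigma,\varphi_j^\sigma$, which fixes the rotations. Since $s_j$ is uniform, $U_j^\sigma$ is independent of the angle $t_j^\sigma$. Hence $\psi_j^{-\sigma}=t_j^\sigma-U_j^\sigma$ is uniform on a half circle.
- In case (b), condition on all $s_j,U_j^\sigma,\varphi_j^\sigma$ and on the signs within classes. This fixes the rotations and the perturbed lines. Then $\psi_j^{-\sigma}=s_j+U_j^{-\sigma}$ is again uniform on a half circle.

In both cases $\varphi_j^{-\sigma}$ is an independent uniform angle. After the random sign, the line of $(-\sigma,j)$ is thus a uniform pair of unit vectors. These lines are conditionally independent of each other and of the other lines between classes.

So, for either partition in (13), the data distribution is a mixture of admissible instances with that partition. Under this distribution, the estimator returns at least one of the two partitions with probability at most $1/2$. Some instance in the corresponding mixture proves the claim. ∎

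## 7 Conclusion

Under the common lines assumptions of [1], rotation estimates are unnecessary. Exact classification from the lines alone is possible in polynomial time for $\varepsilon<\pi/6$, and cannot be guaranteed for $\varepsilon\ge\pi/6$. With oblivious errors the threshold is $\pi/4$, at every fixed detection rate.

These results are theoretical. The constant $C$ in Theorem 7 comes from Ramsey's theorem and is very large, the test (4) is expensive, and $p$ must be known. The lower bound uses viewing planes that mostly share an axis, so the thresholds may be larger for uniformly distributed rotations. We have also kept (A3), which is an idealization when the conformations are similar.

## Appendix A: Proof of Lemma 2

Put $z_{ab}=z_{ba}=R_{j_a}c_{j_aj_b}$ and $g_a=R_ic_{ij_a}=R_{j_a}c_{j_ai}$. The hypothesis says that $\langle g_a,z_{ab}+z_{ac}\rangle>0$. In particular, no two of $z_{12},z_{13},z_{23}$ are opposite. It suffices to find $h\in\mathbb R^3$ with $\langle h,g_a\rangle>0$ for all $a$.

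Suppose first that two of the $z_{ab}$ are parallel. Their span then lies in all three planes $\Pi_{j_a}$. These planes are distinct, so all three $z_{ab}$ are parallel, and hence equal. Take $h$ to be their common value.

Otherwise $\Pi_{j_a}=\operatorname{span}(z_{ab},z_{ac})$ for every $a$. Since the planes are distinct, the three $z_{ab}$ are linearly independent. Choose $h$ with $\langle h,z_{ab}\rangle=1$ for all three. The orthogonal projection of $h$ onto $\Pi_{j_a}$ is
$$\frac{z_{ab}+z_{ac}}{1+\langle z_{ab},z_{ac}\rangle},$$
because this vector lies in that plane and has inner product $1$ with both $z_{ab}$ and $z_{ac}$. Since $g_a\in\Pi_{j_a}$, the hypothesis gives $\langle h,g_a\rangle>0$. ∎

## Appendix B: Concentration

We use McDiarmid's inequality [14], which includes Hoeffding's inequality for sums. If a function $f$ of independent variables changes by at most $b_k$ when its $k$-th variable is changed, then
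$$\mathbb P(|f-\mathbb Ef|\ge t)\le2\exp\Big(-2t^2\Big/\sum_kb_k^2\Big).$$

**Lemma 12.** *Let $J$ be a symmetric $m\times m$ block matrix with blocks of size one or two and zero diagonal blocks. Suppose that the blocks above the diagonal are independent, centered, and of norm at most $2$. Then $\mathbb P(\|J\|>20\sqrt m)\le2e^{-m}$.*

*Proof.* This is the standard net argument [20, Chapter 4]. For a unit vector $z$, we have $z^TJz=\sum_{i<j}2z_i^TJ_{ij}z_j$. The terms lie in intervals of length $8\|z_i\|\|z_j\|$, and the squares of these lengths sum to at most $32$. Hence
$$\mathbb P(|z^TJz|\ge10\sqrt m)\le2e^{-25m/4}.$$
The unit sphere has a $1/4$-net of at most $81^m$ points, and $\|J\|$ is at most twice the maximum of $|z^TJz|$ on this net. Since $\log81<21/4$, a union bound finishes the proof. ∎
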